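# The Nonparanormal Oracle: Sharp Spectral Approximation by Normal Scores in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in the nonparanormal model replaces the sample correlation matrix of unobserved Gaussian variables by a matrix computed from ranks. The resulting error is known to be of second order in each entry, but in operator norm, with dimension $p$ proportional to sample size $n$, it has only been shown to vanish. We determine its order. For bounded population spectrum and $\log n\le p\le n$, the operator norm error of normal scores is $O_P(\sqrt{p\log p}/n)$, and no estimator does better uniformly over the model. The general bound is nonasymptotic, holds for every latent correlation matrix, and is governed by the effective rank. We also show that every fixed bilinear form has error $O_P(\log\log n/n)$ when the spectrum is bounded, with no condition on dimension or sparsity.

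**Keywords:** Gaussian copula, normal scores, effective rank, minimax rate, matrix concentration, paving

## 1 Introduction

Many methods of multivariate analysis use the data only through a sample correlation matrix. The nonparanormal model of Liu, Lafferty and Wasserman (2009) extends these methods to variables that become jointly Gaussian after unknown increasing transformations. One estimates the transformations from ranks, forms the correlation matrix $\hat R$ of the transformed data, and uses it in place of the sample correlation matrix $R$ of the latent Gaussian data. In this paper we ask how close $\hat R$ is to the oracle $R$, and whether any estimator can be closer.

The main theorem of Liu et al. (2009) makes this comparison entry by entry. For Winsorized scores and $p=n^\xi$, it bounds the largest difference between the two sample covariance matrices by $O_P(\sqrt{\log p\,\log^2n/n^{1/2}})$. Normal scores are efficient in the bivariate model (Klaassen and Wellner, 1997), and their high dimensional analysis was sharpened by Zhao and Genest (2019) and Mai, He and Zou (2023). The best entrywise result we know is that of Zhao (2026),

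$$\max_{j,k}|\hat R_{jk}-R_{jk}|=O_P\Big(\frac{\log p+\ell}{n}\Big),\qquad \ell\equiv\log\log n. \tag{1}$$

A separate line of work compares transforms of Kendall's tau and Spearman's rho with the population matrix $\Sigma$, both entrywise (Liu et al., 2012; Xue and Zou, 2012) and in operator norm (Mitra and Zhang, 2014; Wegkamp and Zhao, 2016). Those bounds are at least as large as the sampling error of $R$ itself.

Eigenvalues, inverses and dense contrasts require more than (1), since passing from entries to the operator norm loses a factor $p$. Karamikabir and Arashi (2026) proved that the operator norm distance from $\hat R$ to the latent sample covariance matrix tends to zero when $p/n$ and $\|\Sigma\|$ are bounded. Their theorem gives no rate in this norm.

We obtain the optimal rate, for arbitrary $\Sigma$, together with a bound on bilinear forms in which $p$ does not appear. Both bounds contain (1). Table 1 summarizes the comparison.

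| Error in $\hat R-R$ | Earlier bounds | This paper |
|---|---|---|
| Operator norm, $\ell\le p\le n$ | $p(\log p+\ell)/n$, and $o_P(1)$ | $\sqrt{p(\log p+\ell)}/n$, minimax optimal |
| $v^T(\hat R-R)v'$ for unit $v,v'$, any $p$ | $\lVert v\rVert_1\lVert v'\rVert_1(\log p+\ell)/n$ | $\ell/n$ |
| Largest entry, $\log n\le p\le e^n$ | $\log p/n$ | Matching lower bound for all estimators |

*Table 1: Rates for untruncated normal scores when $\|\Sigma\|$ is bounded.*

Section 2 describes the model and the criteria, and Section 3 defines the estimator. The results are stated in Section 4 and proved in Section 5.

## 2 Estimating Latent Correlations

Let $\Sigma$ be a $p\times p$ correlation matrix, possibly singular. Let $Z$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows, and write $z_1,\dots,z_p\in\mathbb R^n$ for its columns. We observe

$$X_{ij}=g_j(Z_{ij}),$$

where the $g_j$ are unknown strictly increasing functions. When $\Omega=\Sigma^{-1}$ exists, its nonzero off-diagonal entries are the edges of the conditional independence graph.

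Throughout, $n\ge16$, so that $\ell\ge1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\max}$ the largest absolute entry. The letters $C,c$ denote positive absolute constants that may change between lines. Let $P=I-n^{-1}\mathbf 1\mathbf 1^T$, and standardize a nonconstant $y\in\mathbb R^n$ by

$$s(y)=\sqrt n\,Py/\|Py\|.$$

The *oracle* is the matrix with entries $R_{jk}=\langle s(z_j),s(z_k)\rangle/n$. We use correlations because the scale of a latent variable is not identified and does not affect the graph.

We judge an estimator $T=T(X)$ in three ways: by $\|T-R\|_{\max}$, by $|v^T(T-R)v'|$ for fixed unit vectors, and by $\|T-R\|$. The last dominates the other two, and also bounds the error in every eigenvalue.

## 3 Estimation Method

Fix scores $b_1\le\dots\le b_n$, not all equal. For $z\in\mathbb R^n$ without ties, let $b(z)$ have $b_i$ in the position where $z$ has rank $i$. Define

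$$\hat R_{jk}=\langle s(b(z_j)),s(b(z_k))\rangle/n .$$

This can be computed from $X$, whose columns have the same ranks as those of $Z$.

The *normal scores* are $b_i=\Phi^{-1}(i/(n+1))$. The *Winsorized scores* of Liu et al. (2009) are

$$b_i=\Phi^{-1}\big(\min\{\max\{i/n,\delta\},1-\delta\}\big).$$

One parameter lets us treat both. Write $\nu_y$ for the empirical distribution of the coordinates of $y$, $\gamma$ for $N(0,1)$, and $\mathcal W$ for the quadratic Wasserstein distance. Set

$$\omega=\max\{1,\ n\mathcal W^2(\nu_b,\gamma)/\ell\}.$$

**Lemma 3.1.** *For normal scores, $\omega\le C$. For Winsorized scores with $1/n\le\delta\le1/8$, $\omega\le C(1+n\delta/\ell)$.*

*Proof.* For normal scores put $\delta=1/n$. We have

$$\mathcal W^2(\nu_b,\gamma)=\int_0^1\big(b_{\lceil nx\rceil}-\Phi^{-1}(x)\big)^2dx,$$

and $(\Phi^{-1})'(x)\le C/x_*$, where $x_*=\min(x,1-x)$.

If $x_*\ge2\delta$, then $\Phi(b_{\lceil nx\rceil})$ is within $1/n\le x_*/2$ of $x$, so the integrand is at most $C/(nx_*)^2$. If $x_*<2\delta$, then the distance from $\Phi(b_{\lceil nx\rceil})$ to the endpoint of $[0,1]$ nearest $x$ lies in $[\delta/2,3\delta]$. The integrand is then at most $C(1+\log^2(\delta/x_*))$. Each region contributes at most $C\delta$. ∎

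## 4 Theoretical Results

Our main theorem places no condition on the dimension, the marginals or the spectrum.

**Theorem 4.1.** *Let $t\ge1$.*

*(a) For any fixed unit vectors $v,v'\in\mathbb R^p$, with probability at least $1-e^{-t}$,*

$$|v^T(\hat R-R)v'|\le C\omega\|\Sigma\|\,\frac{\ell+t}{n}.$$

*(b) Let $\max\{\|\Sigma\|,p/n\}\le\kappa\le p$, and put $r=p/\kappa$ and $L=\omega(\ell+\log r+t)$. With probability at least $1-e^{-t}$,*

$$\|\hat R-R\|\le C\kappa\,\frac{\sqrt{rL}+L}{n}.$$

For the smallest allowed $\kappa$, the number $r$ is the minimum of $n$ and the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$. With normal scores and bounded $p/n$ and $\|\Sigma\|$, which is the setting of Karamikabir and Arashi (2026), part (b) gives

$$\|\hat R-R\|=O_P\big(\sqrt{\log n/n}\big).$$

With normal scores, part (a) shows that $\sqrt n\,v^T(\hat R-\Sigma)v'$ and $\sqrt n\,v^T(R-\Sigma)v'$ differ by $o_P(1)$ whenever $\|\Sigma\|=o(\sqrt n/\ell)$, however large $p$ is.

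The first corollary recovers (1) and extends it to every fixed basis.

**Corollary 4.2.** *Let $O$ be a fixed orthogonal matrix and $t\ge1$. Each of the following holds with probability at least $1-e^{-t}$:*

$$\|\hat R-R\|_{\max}\le C\omega\frac{\ell+\log p+t}{n},\qquad \|O^T(\hat R-R)O\|_{\max}\le C\omega\|\Sigma\|\frac{\ell+\log p+t}{n}.$$

Both follow from part (a), with $t+2\log p$ in place of $t$, and a union bound. For the first, apply (a) to each pair of variables separately, since a $2\times2$ correlation matrix has norm at most 2.

The next corollary concerns the population matrix and the inverse. Its first bound is the Gaussian effective rank rate, with no logarithmic factor.

**Corollary 4.3.** *Use normal scores, let $\kappa,r,L$ be as in Theorem 4.1(b), and let $1\le t\le n$. With probability at least $1-3e^{-t}$,*

$$\max\{\|\hat R-\Sigma\|,\|R-\Sigma\|\}\le C\kappa\sqrt{(r+t)/n}. \tag{2}$$

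*If $\Sigma$ is invertible and the right side of (2) is at most $1/(2\|\Omega\|)$, then on the same event*

$$\|\hat R^{-1}-R^{-1}\|\le C\|\Omega\|^2\kappa(\sqrt{rL}+L)/n.$$

Our lower bounds apply to every measurable function $T$ of $X$. The estimator need not be based on ranks, and it may know $\Sigma$.

**Theorem 4.4.** *There are absolute constants $c,n_0>0$ such that the following hold for $n\ge n_0$.*

*(a) If $\Sigma=I_p$ and $2\le p\le e^n$, then*

$$\inf_T\sup_g\ \mathbb P\Big(\|T-R\|_{\max}\ge c\,\frac{\sqrt{\log p\,(\ell+\log p)}}{n}\Big)\ge c.$$

*(b) Let $p=\kappa r$ for integers $\kappa\ge1$ and $2\le r\le e^n$. Let $\Sigma=I_r\otimes\mathbf 1_\kappa\mathbf 1_\kappa^T$, so that $\|\Sigma\|=\kappa$. Then*

$$\inf_T\sup_g\ \mathbb P\Big(\|T-R\|\ge c\,\kappa\frac{\sqrt{r(\ell+\log r)}}{n}\Big)\ge c.$$

Integrating the upper tail bounds and comparing with Theorem 4.4 gives the minimax rates.

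**Corollary 4.5.** *Let $n\ge n_0$. If $p=\kappa r$ for positive integers $\kappa,r$ with $\ell\le r\le n$, then*

$$\inf_T\ \sup_{g,\ \|\Sigma\|\le\kappa}\mathbb E\|T-R\|\asymp\frac{\sqrt{\kappa p\,(\log r+\log\log n)}}{n}.$$

*If $\log n\le p\le e^n$, then $\inf_T\sup_{g,\Sigma}\mathbb E\|T-R\|_{\max}\asymp\log p/n$. The implied constants are absolute, and normal scores attain both rates.*

## 5 Proofs

For a random matrix $M$, write $\|M\|_{L_q}=(\mathbb E\|M\|^q)^{1/q}$. We often use the fact that, for $q\ge1$,

$$\xi\ge0,\quad\mathbb Ee^{\xi}\le K\quad\Longrightarrow\quad\|\xi\|_{L_q}\le C(\log K+q). \tag{3}$$

A subscript $S\subset\{1,\dots,p\}$ selects the rows or columns belonging to the variables in $S$.

Define

$$u(z)=s(b(z))-s(z),\qquad w(z)=s(z)-Pz,$$

and let $U,W$ have columns $u(z_j),w(z_j)$. For standard Gaussian $z$, each of $u(z)$ and $w(z)$ has exchangeable coordinates that sum to zero. Since $nR$ and $n\hat R$ are the Gram matrices of $PZ+W$ and $PZ+W+U$,

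$$n(\hat R-R)=U^TZ+Z^TU+U^TW+W^TU+U^TU. \tag{4}$$

### 5.1 Proof of Theorem 4.1

There are two difficulties. The columns of $U$ are dependent, which we handle with a trace inequality. Also, $U$ is a discontinuous function of $Z$, and the bound $\|U^TZ\|\le\|U\|\|Z\|$ misses the cancellation in this product. We recover the cancellation by a contraction argument on nearly uncorrelated blocks of variables.

We begin with a single column. Controlling it by a matching distance and Gaussian concentration is the approach of Zhao (2026). We use the theorem of Bobkov and Ledoux (2019) that, for $z\sim N(0,I_n)$,

$$c\ell\le n\,\mathbb E\mathcal W^2(\nu_z,\gamma)\le C\ell. \tag{5}$$

**Lemma 5.1** (One column). *Let $z\sim N(0,I_n)$. There is a function $\Upsilon(z)$ such that*

$$\|u(z)\|,\ \|w(z)\|\le\Upsilon(z),\qquad|\langle u(z),z\rangle|\le\Upsilon(z)^2,\qquad\mathbb E\exp(c\Upsilon(z)^2/\omega)\le2\log n.$$

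*Proof.* Put $\zeta=\sqrt n\,\mathcal W(\nu_z,\gamma)$ and $\Upsilon=2\zeta+2\sqrt{\omega\ell}$. The squared Wasserstein distance is at least the squared difference of means plus the squared difference of standard deviations. Hence, for nonconstant $y$,

$$\|s(y)-y\|^2=n\bar y^2+(\|Py\|-\sqrt n)^2\le n\mathcal W^2(\nu_y,\gamma). \tag{6}$$

This gives $\|w\|\le\|s(z)-z\|\le\zeta$ and $\|s(b(z))-b(z)\|\le\sqrt{\omega\ell}$. Monotone matching is optimal on the line, so

$$\|b(z)-z\|=\sqrt n\,\mathcal W(\nu_b,\nu_z)\le\sqrt{\omega\ell}+\zeta.$$

Thus $\|u\|\le\Upsilon$. From $\|s(z)+u\|=\|s(z)\|$ and $u\perp\mathbf 1$ we obtain

$$\langle u,z\rangle=-\tfrac12\|u\|^2-\langle u,w\rangle,$$

whose absolute value is at most $\Upsilon^2$.

Finally, $\zeta$ is 1-Lipschitz in $z$, so Gaussian concentration gives $\mathbb E\exp((\zeta-\mathbb E\zeta)_+^2/4)\le2$. By (5), $\Upsilon^2\le C\omega\ell+8(\zeta-\mathbb E\zeta)_+^2$. The last claim follows for small $c$, since $e^\ell=\log n$. ∎

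The scalar case of the next lemma is a Gaussian Brascamp–Lieb inequality (Chen, Dafnis and Paouris, 2015), and the independent case is due to Tropp (2012). The proof adapts the entropy and semigroup method of Carlen and Cordero-Erausquin (2009). Closely related noncommutative inequalities appear in Carlen and Lieb (2008), Berta, Sutter and Walter (2019), and De Palma and Trevisan (2021).

**Lemma 5.2** (Trace inequality). *Let $\lambda\ge\|\Sigma_{SS}\|$. For $j\in S$, let $F_j$ be a bounded measurable map from $\mathbb R^n$ to the real symmetric $d\times d$ matrices. Then*

$$\mathbb E\operatorname{tr}\exp\Big(\frac1\lambda\sum_{j\in S}F_j(z_j)\Big)\le\operatorname{tr}\exp\Big(\frac1\lambda\sum_{j\in S}\log\mathbb Ee^{F_j(z_j)}\Big).$$

*Proof.* For positive definite $A,B$, let $D(A\|B)=\operatorname{tr}A(\log A-\log B)$. This function is jointly convex (Lindblad, 1974), and it is nonnegative when both traces equal one. For symmetric $H$, set

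$$Q(A,H)=\operatorname{tr}\Big[H\,\frac{d}{d\epsilon}\Big|_{\epsilon=0}\log(A+\epsilon H)\Big]=\int_0^\infty\operatorname{tr}\big[H(A+xI)^{-1}H(A+xI)^{-1}\big]dx.$$

This is a nonnegative quadratic form in $H$. It is jointly convex in $(A,H)$, because it is the limit as $\epsilon\to0$ of $\epsilon^{-2}\{D(A+\epsilon H\|A)+D(A\|A+\epsilon H)\}$.

Write $z_j=G\sigma_j$, where $G$ is an $n\times|S|$ standard Gaussian matrix and the $\sigma_j$ are the columns of $\Sigma_{SS}^{1/2}$. These are unit vectors with $\sum_j\sigma_j\sigma_j^T\preceq\lambda I$. Let $\rho=\rho(G)$ be a symmetric matrix function with eigenvalues in a fixed compact subset of $(0,\infty)$. Define

$$\bar\rho=\mathbb E\rho,\qquad\rho_j=\mathbb E(\rho\mid z_j),\qquad\operatorname{Ent}(\rho)=\mathbb E\operatorname{tr}\rho\log\rho-\operatorname{tr}\bar\rho\log\bar\rho.$$

We first show that

$$\sum_{j\in S}\operatorname{Ent}(\rho_j)\le\lambda\operatorname{Ent}(\rho). \tag{7}$$

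Let $\rho^\tau$ be the image of $\rho$ under the Ornstein–Uhlenbeck semigroup at time $\tau$. For $\tau>0$ it is smooth, has bounded derivatives, and obeys the same eigenvalue bounds. It converges in $L_2$ to $\rho$ as $\tau\to0$, and to $\bar\rho$ as $\tau\to\infty$. Differentiating $\mathbb E\operatorname{tr}\rho^\tau\log\rho^\tau$ and integrating by parts gives

$$\operatorname{Ent}(\rho)=\int_0^\infty\sum_\alpha\mathbb EQ(\rho^\tau,\partial_\alpha\rho^\tau)\,d\tau, \tag{8}$$

where $\alpha$ runs over any orthonormal basis of $\mathbb R^{n\times|S|}$.

Conditioning on $z_j$ integrates out the directions orthogonal to the orthonormal family $e_i\sigma_j^T$, $i\le n$. It commutes with the semigroup and with derivatives along this family. Applying (8) to $\rho_j$, and then Jensen's inequality to $Q$, yields

$$\operatorname{Ent}(\rho_j)\le\int_0^\infty\sum_{i=1}^n\mathbb EQ(\rho^\tau,\partial_{e_i\sigma_j^T}\rho^\tau)\,d\tau.$$

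For fixed $i$, the map $\sigma\mapsto Q(\rho^\tau,\partial_{e_i\sigma^T}\rho^\tau)$ is a nonnegative quadratic form. Its sum over the $\sigma_j$ is at most $\lambda$ times its trace. Summing over $i$ and using (8) proves (7).

Now take $H=\lambda^{-1}\sum_jF_j(z_j)$ and $\rho=e^H/\mathbb E\operatorname{tr}e^H$, so that $\operatorname{tr}\bar\rho=1$. Joint convexity of $D$ gives

$$\mathbb E\operatorname{tr}\rho_jF_j-\operatorname{Ent}(\rho_j)=\operatorname{tr}\bar\rho\log\bar\rho-\mathbb ED(\rho_j\|e^{F_j})\le\operatorname{tr}\big(\bar\rho\log\mathbb Ee^{F_j}\big).$$

Put $M=\lambda^{-1}\sum_j\log\mathbb Ee^{F_j}$. Combining the last display with (7),

$$\log\mathbb E\operatorname{tr}e^H=\mathbb E\operatorname{tr}\rho H-\operatorname{Ent}(\rho)-\operatorname{tr}\bar\rho\log\bar\rho\le\operatorname{tr}\bar\rho M-\operatorname{tr}\bar\rho\log\bar\rho\le\log\operatorname{tr}e^M.$$

The final step is $D(\bar\rho\,\|\,e^M/\operatorname{tr}e^M)\ge0$. ∎

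**Lemma 5.3** (Exchangeable columns). *Let $y:\mathbb R^n\to\mathbb R^n$ be measurable. Suppose that for $z\sim N(0,I_n)$ the coordinates of $y(z)$ are exchangeable and sum to zero, and that $\mathbb Ee^{\theta\|y(z)\|^2}\le K\le2\log n$ for some $\theta>0$. Let $\|\Sigma_{SS}\|\le2$, and let $Y$ have columns $y(z_j)$, $j\in S$.*

*(i) If $|S|\le2r$ with $1\le r\le n$, then $\mathbb E\exp(\theta\|Y\|^2/2)\le4Kr^3$.*

*(ii) For any size of $S$ and any fixed $v$ with $\|v\|\le1$, $\mathbb E\exp(\theta\|Yv\|^2/128)\le K$.*

*Proof.* Rescale so that $\theta=1$. Replacing $y$ by $y\mathbf 1\{\|y\|\le m\}$ preserves the hypotheses, so by Fatou's lemma we may assume that $y$ is bounded.

The matrix $\mathbb Ee^{yy^T}-I$ is invariant under permutations of coordinates and annihilates $\mathbf 1$. It is therefore a multiple of $P$. Its trace is at most $K-1$, and $K\le n$, so

$$\mathbb Ee^{yy^T}\preceq(1+K/n)I. \tag{9}$$

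For (i), Lemma 5.2 with $\lambda=2$ and (9) give $\mathbb E\operatorname{tr}\exp(YY^T/2)\le ne^{rK/n}$. Every eigenvalue of $\exp(YY^T/2)$ is at least one. Hence

$$\mathbb Ee^{\|Y\|^2/2}\le1+n(e^{rK/n}-1)\le1+rKe^{rK/n}.$$

The claim follows because

$$rK/n\le2(r/n)\log r+2(r/n)\log(n/r)\le2\log r+2/e.$$

For (ii), let $a$ be a unit vector. Jensen's inequality gives $e^{\langle a,y\rangle^2}\le a^Te^{yy^T}a$, so $\mathbb Ee^{\langle a,y\rangle^2}\le2$ by (9). Since $\mathbb Ey=0$,

$$\mathbb Ee^{\langle x,y\rangle}\le e^{\|x\|^2}\qquad(x\in\mathbb R^n). \tag{10}$$

Indeed, for $\|x\|\le1$ use $e^\beta\le\beta+e^{\beta^2}$ and Jensen's inequality. For $\|x\|>1$ use $2\langle x,y\rangle\le\|x\|^2+\langle x/\|x\|,y\rangle^2$.

Let $Y'$ have independent columns distributed as $y(z)$. The scalar case of Lemma 5.2 gives

$$\mathbb Ee^{\langle x,Yv\rangle}\le\prod_j\big(\mathbb Ee^{2v_j\langle x,y\rangle}\big)^{1/2}\le\mathbb Ee^{2\langle x,Y'v\rangle},$$

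since each factor is at least one. Integrating over $x\sim N(0,I/64)$ yields

$$\mathbb Ee^{\|Yv\|^2/128}\le\mathbb Ee^{\|Y'v\|^2/32}.$$

For fixed $x$ and $0<\tau\le1/16$, the Cauchy–Schwarz inequality, (10) and Jensen's inequality give

$$\mathbb Ee^{\tau\|x+v_jy\|^2}\le e^{\tau\|x\|^2}\big(\mathbb Ee^{4\tau v_j\langle x,y\rangle}\big)^{1/2}\big(\mathbb Ee^{2\tau v_j^2\|y\|^2}\big)^{1/2}\le K^{v_j^2}e^{(\tau+v_j^2/32)\|x\|^2}.$$

Integrate out the columns of $Y'$ one at a time, starting from $\tau=1/32$. Because $\sum_jv_j^2\le1$, the coefficient never exceeds $1/16$, and the accumulated factor is at most $K$. ∎

We next divide the variables into nearly uncorrelated blocks. The lemma is a known consequence of the solution of the Kadison–Singer problem; compare Bownik et al. (2019).

**Lemma 5.4** (Partition). *Let $\|\Sigma\|\le\kappa\le p$ and $r=p/\kappa$. There is a partition of $\{1,\dots,p\}$ into at most $C\kappa$ blocks $S$, each satisfying $|S|\le2r$ and $\|\Sigma_{SS}-I\|\le1/9$.*

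*Proof.* We use two results of Marcus, Spielman and Srivastava (2015).

- Their Corollary 1.5: if $\sum_ja_ja_j^T=I$ and $\|a_j\|^2\le\eta$, then for any positive integer $m$ the indices split into $m$ sets $S$ with $\|\sum_{j\in S}a_ja_j^T\|\le(m^{-1/2}+\eta^{1/2})^2$.
- Their Theorem 6.1: if $H$ is symmetric with zero diagonal, the indices split into $(6/\epsilon)^4$ sets $S$ with $\|H_{SS}\|\le\epsilon\|H\|$.

Let the $a_j$ be the columns of $(\Sigma/\kappa)^{1/2}$, and append vectors of squared length at most $1/\kappa$ to make the outer products sum to $I$. The first result, with $m=\lceil\kappa\rceil$, gives blocks with $\|\Sigma_{SS}\|\le4$. Each $\Sigma_{SS}-I$ then has zero diagonal and norm at most 3, and we apply the second result to it with $\epsilon=1/27$. Finally, cut every block into as few pieces of size at most $\lceil r\rceil$ as possible. This adds at most $p/r=\kappa$ blocks. ∎

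We prove both parts of the theorem together. Put $q=t+1$, and choose parameters as follows.

- For part (a), take $\kappa=\|\Sigma\|$, $k=1$ and $L=\omega(\ell+t)$.
- For part (b), take $\kappa$ and $L$ as in the statement, and $k=p$. Here $p/\kappa\le n$.

In both cases let $r=p/\kappa$ and $h=\min(k,r)$, and fix a partition from Lemma 5.4. A *test matrix* is a deterministic matrix with $k$ columns and norm at most one. A test matrix whose rows are indexed by a block has rank at most $2h$.

Let $\Lambda_S$ be the diagonal part of $U_S^TZ_S$. For every block $S$ and all test matrices $A,B$,

$$\|U_SA\|_{L_{2q}}+\|W_SA\|_{L_{2q}}\le C\sqrt L,\qquad\|A^T\Lambda_SB\|_{L_q}\le CL. \tag{11}$$

The first bound follows from Lemma 5.1 and (3), using Lemma 5.3(ii) for part (a) and Lemma 5.3(i) for part (b). For the second bound in part (a), apply Minkowski's inequality to $\sum_j|A_jB_j|\Upsilon(z_j)^2$. In part (b), use (3) and

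$$\mathbb E\exp\big(c\max_{j\in S}\Upsilon(z_j)^2/\omega\big)\le4r\log n.$$

We also need a standard Gaussian estimate. Let $H$ be a fixed $n\times k$ matrix, and let $\Xi$ be an $n\times k$ matrix with independent $N(0,\Gamma)$ rows. Chevet's inequality (Vershynin, 2018, Section 8.7) and Gaussian concentration give

$$\|H^T\Xi\|_{L_q}\le C\big(\|H\|\sqrt{\operatorname{tr}\Gamma}+\|H\|_F\|\Gamma\|^{1/2}+\sqrt q\,\|H\|\|\Gamma\|^{1/2}\big).$$

In particular, if $\operatorname{rank}H\le2h$, $\|\Gamma\|\le\lambda$ and $\operatorname{tr}\Gamma\le2\lambda h$, then

$$\|H^T\Xi\|_{L_q}\le C\|H\|\sqrt{\lambda(h+q)}. \tag{12}$$

**Lemma 5.5** (Cross term). *For every block $S$ and all test matrices $A,B$ of the appropriate sizes,*

$$\|A^TU_S^TZB\|_{L_q}\le C\sqrt\kappa\,(\sqrt{hL}+L).$$

*Proof.* We first work inside the block. Put $M=U_S^TZ_S$, and let

$$\mathcal M=\sup_{A,B}\|A^TMB\|_{L_q},$$

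where the supremum is over test matrices. It is finite because $u$ is bounded. With $J'=S\setminus J$, the usual decoupling identity (Vershynin, 2018, Section 6.1) is

$$A^TMB=A^T\Lambda_SB+\frac4{2^{|S|}}\sum_{J\subset S}A_J^TU_J^TZ_{J'}B_{J'}. \tag{13}$$

Fix a nonempty proper subset $J$. Gaussian regression gives

$$Z_{J'}=Z_J\Theta+E,\qquad\Theta=\Sigma_{JJ}^{-1}\Sigma_{JJ'},\qquad\|\Theta\|\le\frac98\cdot\frac19=\frac18.$$

The residual $E$ is independent of $Z_J$, and hence of $U_J$. Its rows are independent, with covariance at most $\Sigma_{J'J'}\preceq2I$. The summand in (13) equals

$$A_J^TM_{JJ}(\Theta B_{J'})+(U_JA_J)^TEB_{J'}.$$

After padding with zero rows, $A_J$ and $8\Theta B_{J'}$ are test matrices. The first term therefore has $L_q$ norm at most $\mathcal M/8$. Conditioning on $Z_J$ and using (12) and (11), the second has $L_q$ norm at most $C\sqrt{L(h+q)}$. Taking the supremum in (13) gives

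$$\mathcal M\le CL+\tfrac12\mathcal M+C\sqrt{L(h+q)}.$$

Since $q\le2L$, we conclude that $\mathcal M\le C(\sqrt{hL}+L)$.

Now regress all $p$ variables on the block:

$$Z=Z_S\tilde\Theta+\tilde E,\qquad\tilde\Theta=\Sigma_{SS}^{-1}\Sigma_{S,\cdot}\,.$$

Since $\tilde\Theta^T\Sigma_{SS}\tilde\Theta\preceq\Sigma$, we have $\|\tilde\Theta\|^2\le9\kappa/8$. Thus $\|A^TM\tilde\Theta B\|_{L_q}\le C\sqrt\kappa\,\mathcal M$.

The matrix $\tilde EB$ is independent of $Z_S$. Its row covariance is at most $B^T\Sigma B$, which has norm at most $\kappa$ and trace at most $\min(k\kappa,p)=\kappa h$. By (12) and (11),

$$\|(U_SA)^T\tilde EB\|_{L_q}\le C\sqrt{\kappa L(h+q)}.$$

Adding the two contributions proves the lemma. ∎

It remains to combine the blocks. Let $A$ be a test matrix with $p$ rows. Write the polar decompositions $A_S=O_S|A_S|$, where $|A_S|=(A_S^TA_S)^{1/2}$ and $O_S$ is a test matrix. Then $\sum_S|A_S|^2=A^TA\preceq I$. For any matrix $M$ with $p$ rows, it follows that

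$$\|A^TM\|^2=\Big\|\sum_S|A_S|O_S^TM_S\Big\|^2\le\sum_S\|O_S^TM_S\|^2.$$

There are at most $C\kappa$ blocks, so for random $M$ and $m\ge2$, Minkowski's inequality gives

$$\|A^TM\|_{L_m}\le C\sqrt\kappa\,\max_S\|O_S^TM_S\|_{L_m}. \tag{14}$$

Apply (14) to $U^TZB$, $U^T$ and $W^T$. By Lemma 5.5 and (11),

$$\|A^TU^TZB\|_{L_q}\le C\kappa(\sqrt{hL}+L),\qquad\|UA\|_{L_{2q}}+\|WA\|_{L_{2q}}\le C\sqrt{\kappa L}.$$

Substitute these in (4), using Cauchy–Schwarz for its last three terms. We obtain

$$\|A^T(\hat R-R)B\|_{L_q}\le C\kappa(\sqrt{hL}+L)/n.$$

Take $(A,B)=(v,v')$ and $h=1$ for part (a), and $A=B=I_p$ and $h=r$ for part (b). A nonnegative variable exceeds $e$ times its $L_q$ norm with probability at most $e^{-q}$, which completes the proof. ∎

### 5.2 Proof of Corollary 4.3

The matrix $Z^TPZ$ is Wishart with $m=n-1$ degrees of freedom. Put $r_0=p/\|\Sigma\|$. Koltchinskii and Lounici (2017) show that, with probability at least $1-e^{-t}$,

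$$\|Z^TPZ/m-\Sigma\|\le C\|\Sigma\|\Big(\sqrt{\frac{r_0+t}m}+\frac{r_0+t}m\Big).$$

Since $\|\Sigma\|\le\kappa$, $\|\Sigma\|r_0=\kappa r$ and $r,t\le n$, on this event

$$\|Z^TPZ/n-\Sigma\|\le C\kappa\sqrt{(r+t)/n},\qquad\|PZ\|^2\le C\kappa n.$$

Next, $\|w(z)\|=|\sqrt n-\|Pz\||$, so $\mathbb Ee^{c\|w(z)\|^2}\le2$ by Gaussian concentration. Lemma 5.3(i) with $K=2$, together with (3) and (14), gives $\|W\|^2\le C\kappa(\log r+t)$ with probability at least $1-e^{-t}$. Expanding $nR=(PZ+W)^T(PZ+W)$ proves (2) for $R$.

For normal scores and $r,t\le n$, we have $\sqrt{rL}+L\le C\sqrt{n(r+t)}$. Theorem 4.1(b) therefore proves (2) for $\hat R$. Under the additional hypothesis, both inverses have norm at most $2\|\Omega\|$. The last claim follows from $\hat R^{-1}-R^{-1}=\hat R^{-1}(R-\hat R)R^{-1}$. ∎

### 5.3 Proof of Theorem 4.4

We take $\Sigma=I_p$ until the last step. The plan is to construct two latent samples that have the same ranks but well separated oracles, and then to show that, for some marginals, an estimator can use little beyond the ranks.

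Write $z^\uparrow$ for the increasing rearrangement of $z$, and put

$$\Delta(z,z')=\|s(z^\uparrow)-s(z'^\uparrow)\|.$$

**Lemma 5.6** (Order statistics). *Let $z,z'$ be independent $N(0,I_n)$ vectors. For $n\ge n_0$ and $2\le p\le e^n$,*

$$\mathbb P\big(\Delta(z,z')^2\ge c(\ell+\log p)\big)\ge\frac1{4p}.$$

*Proof.* Convexity of $\mathcal W^2$ in its second argument and (5) give

$$\mathbb E\|z^\uparrow-z'^\uparrow\|^2=n\mathbb E\mathcal W^2(\nu_z,\nu_{z'})\ge c\ell.$$

The quantity $\|z^\uparrow-z'^\uparrow\|$ is $\sqrt2$-Lipschitz in $(z,z')$, so its variance is at most 2. The identity in (6) shows that $\mathbb E\|s(z)-z\|^2\le C$. Hence $\mathbb P(\Delta^2\ge c\ell)\ge1/2$ for large $n$. This settles the case $\log p\le C_1\ell$, for any fixed constant $C_1$.

Suppose that $\log p>C_1\ell$. Set $\epsilon=\sqrt{\log p/(4n)}\le1/2$, and apply the increasing map $\psi(x)=x+\epsilon\sin x$ coordinatewise. For $x\sim N(0,1)$, the Kullback–Leibler divergence of the law of $\psi(z)$ from that of $z$ is

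$$n\,\mathbb E\Big[\epsilon x\sin x+\frac{\epsilon^2}2\sin^2x-\log(1+\epsilon\cos x)\Big]\le2n\epsilon^2=\frac{\log p}2.$$

Here we used $\mathbb E(x\sin x)=\mathbb E\cos x$ and $-\log(1+a)\le-a+a^2$ for $|a|\le1/2$.

By the law of large numbers,

$$n^{-1}\operatorname{dist}^2(\sin z,\operatorname{span}\{\mathbf 1,z\})\to\tfrac12(1-e^{-2})-e^{-1}>\tfrac1{25}.$$

Also $\|P\psi(z)\|\le\|z\|+\sqrt n/2\le2\sqrt n$ with probability tending to one. Since $s(z)\in\operatorname{span}\{\mathbf 1,z\}$, for large $n$ we have, with probability at least $3/4$,

$$\|s(\psi(z))-s(z)\|\ge\epsilon\sqrt n/10=\sqrt{\log p}/20.$$

The left side equals $\Delta(\psi(z),z)$, because $\psi$ preserves ranks.

By (5) and (6), $\mathbb E\Delta(z,z')^2\le C\ell$. Choose $C_1$ so large that $\Delta(z,z')\le\sqrt{\log p}/40$ with probability at least $3/4$. By the triangle inequality, the event $\mathcal A=\{\Delta\ge\sqrt{\log p}/40\}$ has probability at least $1/2$ under the law $\mathbb Q$ of $(\psi(z),z')$. The entropy inequality

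$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$

now gives $\mathbb P(\mathcal A)\ge1/(4p)$. ∎

Let $m=\lfloor p/2\rfloor$. Form $Z'$ from $Z$ by keeping all ranks and replacing the order statistics of the first $m$ columns by independent copies. Ranks and order statistics are independent, so $Z$ and $Z'$ have the same conditional law given the ranks. Let $R'$ be the oracle of $Z'$.

**Lemma 5.7** (Separation). *For $n\ge n_0$ and $2\le p\le e^n$, each of the following has probability at least an absolute constant $c_0>0$:*

$$\|R-R'\|_{\max}\ge\frac cn\sqrt{\log p\,(\ell+\log p)},\qquad\|R-R'\|\ge\frac cn\sqrt{p(\ell+\log p)}.$$

*Proof.* Choose $j\le m$ to maximize $\Delta_j=\|s(z_j)-s(z_j')\|$. Since $m\ge p/3$, Lemma 5.6 and independence give $\Delta_j^2\ge c(\ell+\log p)$ with probability at least $1-e^{-1/12}$.

Condition on the first $m$ columns of $Z$ and $Z'$. For $k>m$, the vectors $s(z_k)$ are independent and uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. Hence

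$$(R-R')_{jk}=\Delta_j\xi_k/n,$$

where the $\xi_k$ are independent copies of $\sqrt n\,G_1/\|G\|$ with $G\sim N(0,I_{n-1})$. By Markov's inequality, $\sum_{i\ge2}G_i^2\le2n$ with probability at least $1/2$. Therefore

$$\mathbb P(\xi_k^2\ge x/3)\ge\tfrac12\mathbb P(G_1^2\ge x),\qquad0<x\le n.$$

At $x=\log p$ the right side is at least $c/p$, so $\max_k\xi_k^2\ge(\log p)/3$ with probability at least $c$. At $x=1$ it is a positive constant, so $\sum_k\xi_k^2\ge cp$ with probability at least $c$. The operator norm dominates the Euclidean norm of row $j$, and both claims follow. ∎

The last lemma uses Ramsey's theorem to make a procedure depend only on order. This device is familiar from decision tree complexity (Moran, Snir and Manber, 1985).

**Lemma 5.8** (Reduction to ranks). *Let $|\cdot|$ be a norm on $p\times p$ matrices, let $T$ be an estimator, and let $\eta,\epsilon>0$. There are strictly increasing $g_1,\dots,g_p$, and a randomized estimator $T^*$ using only ranks, such that*

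$$\mathbb P(|T^*-R|\ge4\eta)\le\mathbb P(|T(X)-R|\ge\eta)+4\epsilon.$$

*Proof.* Take a finite $\eta$-net of the set of matrices within distance $\eta$ of a correlation matrix. Let $T_0$ be a nearest net point to $T$. Then $|T-R|<\eta$ implies $|T_0-R|<2\eta$.

For an integer $M$, split $M\Phi(Z_{ij})=N_{ij}+V_{ij}$ into integer and fractional parts. The matrix $V$ has independent uniform entries and is independent of $N$. Let $R^M$ be the sample correlation matrix of the array $\Phi^{-1}((N_{ij}+1/2)/M)$. Fix $M\ge n$ so large that, outside an event of probability $\epsilon$, no column of $N$ has ties and $|R^M-R|<\eta$.

Given a set $S$ of $np$ positive integers, divide it into $p$ consecutive groups of size $n$. For a pattern $\pi$ of column ranks, let $S[\pi]$ be the matrix whose $j$th column is the $j$th group, arranged according to $\pi$. Let $\mathbb Q_{S,\pi}$ be the law of $T_0(S[\pi]+V)$.

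The family $(\mathbb Q_{S,\pi})_\pi$ lies in a finite product of simplices. Partition this product into finitely many cells, each of total variation diameter at most $\epsilon$ in every component, and color $S$ by its cell. By Ramsey's theorem, there are integers $a_0<\dots<a_{pM-1}$ all of whose subsets of size $np$ have the same color. Fix one such subset $S_0$.

Define the $g_j$ by

$$X_{ij}=a_{(j-1)M+N_{ij}}+V_{ij},$$

which is strictly increasing in $Z_{ij}$. Let $T^*$ be drawn from $\mathbb Q_{S_0,\pi}$, where $\pi$ is the observed rank pattern. Given $N$ without ties, $T_0(X)$ has law $\mathbb Q_{S,\pi}$ for some $S$ of the same color as $S_0$. The laws of $(N,T^*)$ and $(N,T_0(X))$ therefore differ by at most $2\epsilon$ in total variation. Since $R^M$ is a function of $N$,

$$\begin{aligned}\mathbb P(|T^*-R|\ge4\eta)&\le\mathbb P(|T^*-R^M|\ge3\eta)+\epsilon\\&\le\mathbb P(|T_0-R^M|\ge3\eta)+3\epsilon\\&\le\mathbb P(|T_0-R|\ge2\eta)+4\epsilon.\end{aligned}$$

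The last probability is at most $\mathbb P(|T-R|\ge\eta)$. ∎

To finish, take either norm in Lemma 5.7, and let $8\eta$ be the corresponding threshold. The pairs $(T^*,R)$ and $(T^*,R')$ have the same law, so the triangle inequality gives $\mathbb P(|T^*-R|\ge4\eta)\ge c_0/2$. Lemma 5.8 with $\epsilon=c_0/16$ then yields

$$\mathbb P(|T-R|\ge\eta)\ge c_0/4.$$

This proves part (a), and part (b) for $\kappa=1$.

For general $\kappa$, use the same transformation for the $\kappa$ identical latent variables in each group. The data then consist of repeated copies of $r$ independent columns, whose oracle we call $R_0$. The matrix $O=I_r\otimes\mathbf 1_\kappa/\sqrt\kappa$ has orthonormal columns and satisfies $O^TRO=\kappa R_0$. Hence

$$\|T-R\|\ge\kappa\,\|O^TTO/\kappa-R_0\|,$$

and the case already proved applies in dimension $r$. ∎

**Remark 5.9.** The transformations constructed above have jumps, but the lower bound also holds for smooth ones. For independent columns, approximate each marginal density in $L_1$ by smooth positive densities. The law of $X$ converges in total variation. The oracle, viewed as a function of $X$, converges almost surely under the limiting law. The bounds therefore persist with smaller constants.

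## 6 Concluding Remarks

We have strengthened the entrywise comparison between the nonparanormal estimator and its Gaussian oracle to a comparison in operator norm and in every fixed pair of directions. For effective rank $\log\log n\le r\le n$, the cost of not knowing the marginals is the Gaussian sampling rate $\|\Sigma\|\sqrt{r/n}$ multiplied by $\sqrt{(\log r+\log\log n)/n}$. In the worst case, no estimator reduces this cost by more than a constant factor.

We do not claim minimax optimality outside this range. For $2\le r<\log\log n$, our upper and lower bounds differ by a factor of at most $C\sqrt{\log\log n}$. The extra term is a real bias of normal scores (Zhao, 2026, Proposition 2.2), which a corrected estimator might remove. When the effective rank exceeds $n$, Theorem 4.1 still applies, but we have not determined the exact order.
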